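# Selections of Ekeland Points for Lipschitz Families: Stability in the Mean and the Critical Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider proper lower semicontinuous functions, bounded from below on a complete metric space, which depend in a uniformly Lipschitz way on a parameter in $[0,1]^m$. Neither convexity nor compactness is assumed. We prove that their Ekeland points admit a selection whose $L^1$ modulus of continuity is $O(\delta\log^\alpha(1/\delta))$ for every $\alpha>3/2$. For $m\ge2$ this fails at $\alpha=3/2$, even for affine functions on a compact convex subset of $\ell^1$. In particular, selections of bounded variation, which exist on compact spaces for one parameter, need not exist for two. The same threshold holds for the class of closed-valued maps that can be followed along parameter paths with linearly bounded movement. Applications are given to quasivariational inclusions with a descent property and to equilibrium problems satisfying the triangle inequality.

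**Keywords** Parametric Ekeland variational principle · Solution maps · Selections · Integral modulus of continuity · Quasivariational inclusions · Equilibrium problems

**Mathematics Subject Classifications (2020)** 49J53 · 90C31 · 54C65

## 1 Introduction

This paper has two purposes. The first is to show that the points given by Ekeland's variational principle can be chosen in a quantitatively stable way with respect to finitely many parameters, without convexity or compactness. The second is to find how much stability such a choice can have.

Throughout, $(X,d)$ is a complete metric space, $\Lambda=[0,1]^m$, $|\cdot|$ is the Euclidean norm, and logarithms are to base 2. For $L>0$, we call $g:X\times\Lambda\to\mathbb R\cup\{+\infty\}$ an *$L$-family* if every $g(\cdot,\lambda)$ is proper, lower semicontinuous (lsc) and bounded from below, and
$$g(x,\lambda)\le g(x,\mu)+L|\lambda-\mu|\qquad(x\in X,\ \lambda,\mu\in\Lambda).$$
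For $\varepsilon>0$, the sets of Ekeland points and of strict Ekeland points are
$$\Sigma_\varepsilon(\lambda):=\{x: g(x,\lambda)\le g(y,\lambda)+\varepsilon d(x,y)\ \ \forall y\in X\},$$
$$\hat\Sigma_\varepsilon(\lambda):=\{x: g(x,\lambda)< g(y,\lambda)+\varepsilon d(x,y)\ \ \forall y\ne x\}.$$
The graph of $\Sigma_\varepsilon$ is closed, and $\Sigma_{\varepsilon'}\subset\hat\Sigma_\varepsilon\subset\Sigma_\varepsilon$ for $\varepsilon'<\varepsilon$. We use Ekeland's principle in the following form.

**Proposition 1** ([2]) *If $g$ is an $L$-family, $\varepsilon>0$ and $g(x,\lambda)<\infty$, there is $y\in\hat\Sigma_\varepsilon(\lambda)$ with $g(y,\lambda)+\varepsilon d(x,y)\le g(x,\lambda)$.*

We fix one such $y$ and denote it by $T_\varepsilon(x,\lambda)$.

Anh, Khanh and Quy [1] studied semicontinuity of solution maps of quasivariational inclusions. In Subsection 5.3 they found that Ekeland's principle yields lower semicontinuity in cases not covered by their general theorems. Namely, the proof of their Theorem 7 shows that $\hat\Sigma_1$ is lsc when $X$ is compact. Related results under epigraphical convergence are due to Attouch and Riahi [3]. Lower semicontinuity says that each solution survives a small perturbation. It does not say that solutions can be chosen consistently for all parameters.

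Under convexity assumptions, continuous choices are provided by the parametric variational principles of Georgiev [4], Veselý [5], and Deville and Procházka [6]. Without convexity they need not exist, and Topalova and Zlateva [7] obtain continuity of perturbed minimizers on a dense $G_\delta$ set of parameters. For $m=1$ and compact $X$, the incremental scheme for rate-independent processes and Helly's theorem give a selection of $\Sigma_\varepsilon$ of bounded variation (see [8]). That scheme relies on the ordering of the parameter interval. With several parameters, selections of bounded variation are known for special maps, such as roots of smooth polynomials [9].

Since jumps cannot be avoided (Example 1), we measure stability in the mean. A map $\xi:\Lambda\to X$ is *measurable* if it is almost everywhere a limit of countably valued Lebesgue measurable maps. Its *mean modulus of continuity* is
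$$\omega_\xi(\delta):=\sup_{|h|\le\delta}\int_{\Lambda\cap(\Lambda-h)}d(\xi(\lambda),\xi(\lambda+h))\,d\lambda .$$
Bounded variation is understood as $\omega_\xi(\delta)=O(\delta)$. Theorems 1 and 2 together give our main result.

> *Let $m\ge2$ and $\alpha\in\mathbb R$. The assertion "for every $L$-family on every complete metric space and every $\varepsilon>0$, the map $\hat\Sigma_\varepsilon$ has a measurable selection with $\omega_\xi(\delta)=O(\delta\log^\alpha(1/\delta))$" is true if and only if $\alpha>3/2$. The same holds for $\Sigma_\varepsilon$.*

At one prescribed small scale $\delta$, the worst-case order for $m\ge2$ is exactly $(L/\varepsilon)\,\delta\log^{3/2}(1/\delta)$.

For the upper estimate we apply Ekeland's principle repeatedly along stationary random parameter paths. Paths with nearby endpoints are coupled so that they usually differ only near the end. We borrow the energy estimate of incremental schemes [8] and the device of sampling with shared randomness [10, 11], in a conditional form similar to [12]. The lower estimate is inspired by the logarithmic average stretch of spanning trees of a grid [13] and by Jones' square function for rectifiable curves [14]. Everything needed from these sources is proved below.

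Section 2 relates Ekeland maps to set-valued maps that can be followed along paths. Sections 3 and 4 contain the upper and the lower estimates. Section 5 treats particular problems, including those of [1]. The letters $C,c$ denote positive constants that depend only on $m$ and may change from line to line.

## 2 About Tracking of Set-Valued Maps

*Example 1* (an Ekeland map with no continuous selection) Let $m=1$, $X=\{0,1\}\subset\mathbb R$, $g(0,\lambda)=0$ and $g(1,\lambda)=4\lambda-2$. Then $0\in\Sigma_1(\lambda)$ exactly for $\lambda\ge1/4$, and $1\in\Sigma_1(\lambda)$ exactly for $\lambda\le3/4$. Thus $\Sigma_1$ contains no Hausdorff continuous map with nonempty values.

Although they jump, Ekeland points can be followed along a path with controlled total movement.

**Proposition 2** *Let $g$ be an $L$-family, $0<\varepsilon<\varepsilon'$, $x_0\in\Sigma_\varepsilon(\lambda_0)$, and $x_i=T_{\varepsilon'}(x_{i-1},\lambda_i)$ for $1\le i\le n$. Then*
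$$(\varepsilon'-\varepsilon)\sum_{i=1}^n d(x_{i-1},x_i)\le 2L\sum_{i=1}^n|\lambda_i-\lambda_{i-1}|.$$

*Proof* Denote the sums on the left and on the right by $v$ and $l$. Adding the inequalities
$$g(x_i,\lambda_i)+\varepsilon'd(x_{i-1},x_i)\le g(x_{i-1},\lambda_{i-1})+L|\lambda_i-\lambda_{i-1}|$$
gives $g(x_n,\lambda_n)+\varepsilon'v\le g(x_0,\lambda_0)+Ll$. On the other hand,
$$g(x_0,\lambda_0)\le g(x_n,\lambda_0)+\varepsilon v\le g(x_n,\lambda_n)+Ll+\varepsilon v.\qquad\square$$

**Definition 1** A map $S:\Lambda\to2^X$ is *$L$-trackable* if there are $\kappa\ge0$ and a rule assigning to each finite string $H=(\lambda_0,\dots,\lambda_n)$ a point $x_H\in S(\lambda_n)$ such that, with $H_i:=(\lambda_0,\dots,\lambda_i)$,
$$b(H):=\kappa+L\sum_{i=1}^n|\lambda_i-\lambda_{i-1}|-\sum_{i=1}^n d(x_{H_{i-1}},x_{H_i})\ge0 .$$

The point $x_H$ may depend on the whole past, whereas a selection depends only on the present parameter. Among closed-valued maps, the trackable ones are exactly those containing an Ekeland map. The proof is a potential argument of the kind used for online algorithms [15].

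**Proposition 3** *The following assertions hold.*

(i) *For an $L$-family, $\hat\Sigma_\varepsilon$ and $\Sigma_\varepsilon$ are $(4L/\varepsilon)$-trackable.*

(ii) *If $S$ is closed-valued and $L$-trackable, there is an $L$-family with $\Sigma_{1/2}\subset S$.*

*Proof* For (i), start in $\Sigma_{\varepsilon/2}(\lambda_0)$, update by $T_\varepsilon$, and use Proposition 2.

For (ii), let $\lambda_H$ be the last term of $H$ and put
$$g(x,\lambda):=\inf_H\{b(H)+L|\lambda-\lambda_H|+d(x,x_H)\}.$$
This function is nonnegative, 1-Lipschitz in $x$ and $L$-Lipschitz in $\lambda$. Let $x\in\Sigma_{1/2}(\lambda)$ and $\eta>0$, and let $H$ attain the infimum up to $\eta$. Append $\lambda$ to $H$ to get $H'$, and set $y:=x_{H'}\in S(\lambda)$. Then
$$g(y,\lambda)\le b(H')=b(H)+L|\lambda-\lambda_H|-d(x_H,y)\le g(x,\lambda)+\eta-d(x,y).$$
Since $x\in\Sigma_{1/2}(\lambda)$, it follows that $d(x,y)\le2\eta$. As $S(\lambda)$ is closed, $x\in S(\lambda)$. □

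We also need the averaged modulus
$$\bar\omega_\xi(r):=r^{-m}\int_{|h|\le2r}\int_{\Lambda\cap(\Lambda-h)}d(\xi(\lambda),\xi(\lambda+h))\,d\lambda\,dh .$$

**Proposition 4** *For measurable $\xi$ and $0<r\le\delta\le1$, one has $\omega_\xi(\delta)\le C(\delta/r)\,\bar\omega_\xi(r)$.*

*Proof* Splitting $h$ into $\lceil\delta/r\rceil$ equal parts gives $\omega_\xi(\delta)\le2(\delta/r)\omega_\xi(r)$, because $\Lambda$ is convex. For $|h|\le r$, average the inequality
$$d(\xi(\lambda),\xi(\lambda+h))\le d(\xi(\lambda),\xi(\mu))+d(\xi(\mu),\xi(\lambda+h))$$
over the set $\{\mu\in\Lambda:|\mu-\lambda|\le r\}$, whose measure is at least $cr^m$. Integration in $\lambda$ gives $\omega_\xi(r)\le C\bar\omega_\xi(r)$. □

## 3 Upper Estimates for Selections of Solution Maps

**Theorem 1** *Let $m\ge1$, let $g$ be an $L$-family, and let $\varepsilon>0$.*

(i) *Given $\bar\lambda\in\Lambda$ and $\bar x\in\Sigma_{\varepsilon/2}(\bar\lambda)$, there is a measurable $\xi$ with $\xi(\lambda)\in\hat\Sigma_\varepsilon(\lambda)$ for all $\lambda$, such that $\int_\Lambda d(\xi(\lambda),\bar x)\,d\lambda\le CL/\varepsilon$ and*
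$$\omega_\xi(\delta)\le C\,\frac L\varepsilon\,\delta\Big(\log\frac4\delta\Big)^{3/2}\Big(\log\log\frac4\delta\Big)^4\qquad\text{for all }\delta\in(0,1].\tag{1}$$

(ii) *For each fixed $\delta\in(0,1]$, there is a measurable selection $\xi$ of $\hat\Sigma_\varepsilon$ with $\omega_\xi(\delta)\le C(L/\varepsilon)\,\delta\log^{3/2}(4/\delta)$.*

*Proof* Replacing $g$ by $g/L$ and $d$ by $\varepsilon d/L$, we may assume that $L=\varepsilon=1$. Extend $g$ to parameters in $\mathbb R^m$ by composing with the projection onto $\Lambda$. Propositions 1 and 2 remain valid. For (ii), choose any $\bar\lambda$ and $\bar x\in\Sigma_{1/2}(\bar\lambda)$.

For integers $s\ge0$ put
$$r_s:=2^{-2^s},\qquad J_s:=\{2^s,\dots,2^{s+1}-1\},\qquad n_j:=2^{-j}/r_{s+1}\quad(j\in J_s).$$
Each $n_j$ is an even integer. The largest one in the block $J_s$ is $N_s:=r_s/r_{s+1}$. Let $n(\delta)$ be the least $n\ge0$ with $r_n\le\delta$, so that $2^{n(\delta)}\le2\log(4/\delta)$. Set
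$$\beta_s:=\tfrac18(s+1)^{-2}\ \text{ for (i)},\qquad \beta_s:=\tfrac1{12}2^{-|s-n(\delta)|}\ \text{ for (ii)}.$$
Define $\varepsilon_0:=1/2$, $\varepsilon_{s+1}:=\varepsilon_s+\beta_s$, and
$$e_j:=2^{-j}2^{s/2}/\beta_s\qquad(j\in J_s).$$
In both cases $\varepsilon_s\le3/4$ and $\sum_je_j<\infty$.

*Step 1: a random parameter and a solution for it.* Take the following independent random variables:

- $A_{j,q}\in\mathbb R^m$, for $j\ge1$ and $q\in\mathbb Z$, with density $\chi(a):=2^{-m}\exp(-|a|_1)$;
- $p_j$, uniform on the integers in $(-n_j/2,n_j/2]$;
- $M_s$, uniform on $\{1,\dots,N_s\}$.

Let $\psi_j:\mathbb Z\to\mathbb R^m$ interpolate linearly the values $\psi_j(p_j+qn_j)=A_{j,q}$. Since $p_j$ is uniform modulo $n_j$, the process $\psi_j$ is stationary. Hence so is
$$Z_s(t):=\sum_{j\in J_s}2^{-j}\psi_j(t),\qquad t\in\mathbb Z.$$
Given the $p_j$, an increment of $Z_s$ is $r_{s+1}$ times a sum of $2^s$ independent centred vectors of the form $A_{j,q+1}-A_{j,q}$. Therefore
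$$\mathbb E|Z_s(t)|\le Cr_s,\qquad \mathbb E|Z_s(t+1)-Z_s(t)|\le C2^{s/2}r_{s+1}.\tag{2}$$

Let $[\,\cdot\,]_s$ denote coordinatewise rounding down to $r_{s+1}\mathbb Z^m$. Start with $x_0:=\bar x$ and $\mu_0:=\nu_0:=\bar\lambda$. Given $x_s$ and $\mu_s$, put $y_s(t):=x_s$ for $t\le-M_s$, and
$$y_s(t):=T_{\varepsilon_{s+1}}\big(y_s(t-1),[\mu_s+Z_s(t)]_s\big)\qquad(-M_s<t\le0).$$
Then set
$$x_{s+1}:=y_s(0),\qquad\mu_{s+1}:=\mu_s+Z_s(0),\qquad\nu_{s+1}:=[\mu_{s+1}]_s.$$
By induction, $x_s\in\Sigma_{\varepsilon_s}(\nu_s)$ and $|\nu_s-\mu_s|\le Cr_s$. Because of the rounding, all $y_s(t)$ are countably valued and measurable.

For $j\in J_s$, let
$$D_j:=\sum_{-2n_j<t\le0}d(y_s(t-1),y_s(t)).$$
We claim that
$$\mathbb ED_j\le Ce_j.\tag{3}$$
Consider the same iteration started at $x_s$ and run with the parameters $[\mu_s+Z_s(n)]_s$, $n=1,\dots,N_s$. Let $a_n$ be the expected length of its $n$th step, and put $a_n:=0$ for $n\le0$. By (2), this parameter string, preceded by $\nu_s$, has expected length at most $C2^{s/2}r_s$. Proposition 2 gives
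$$\sum_{n=1}^{N_s}a_n\le C2^{s/2}r_s/\beta_s.$$
Now $Z_s$, $M_s$ and $(x_s,\mu_s)$ are independent, and $Z_s$ is stationary. Thus, for every $t\le0$,
$$\mathbb E\,d(y_s(t-1),y_s(t))=\frac1{N_s}\sum_{M=1}^{N_s}a_{t+M}\le C2^{s/2}r_{s+1}/\beta_s .$$
Summing over $2n_j$ values of $t$ proves (3).

Since $d(x_s,x_{s+1})\le D_{2^s}$, almost surely $x_s$ converges to a point $x^*$. Also $\nu_s$ converges almost surely to $\lambda^*:=\bar\lambda+\sum_j2^{-j}\psi_j(0)$. The graph of $\Sigma_{3/4}$ is closed, so
$$x^*\in\Sigma_{3/4}(\lambda^*)\subset\hat\Sigma_1(\lambda^*),\qquad d(x^*,\bar x)\le\sum_jD_j.\tag{4}$$
When $\sum_jD_j=\infty$ we set $x^*:=\bar x$.

*Step 2: dependence on the last nodes.* Put $B_j:=A_{j,0}$ and $B:=(B_j)_{j\ge1}$. Let $W$ be the collection of all the other variables. Then $x^*$ and the $D_j$ are functions of $(W,B)$, and
$$\lambda^*=z_0+\sum_{j\ge1}\sigma_jB_j,\qquad\sigma_j:=2^{-j}(1-|p_j|/n_j)\in[2^{-j-1},2^{-j}],$$
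where $z_0$ depends only on $W$ and $\mathbb E|z_0|\le C$.

The value $\psi_i(t)$ does not involve $B_i$ when $t\le-2n_i$. Suppose that $(W,B)$ and $(W,B')$ satisfy $B_i=B_i'$ for all $i<j$, where $j\in J_s$. The two constructions then coincide in the earlier blocks, and in block $s$ up to time $-2n_j$. Consequently,
$$d\big(x^*(W,B),x^*(W,B')\big)\le\sum_{i\ge j}\big(D_i(W,B)+D_i(W,B')\big).\tag{5}$$

From now on we condition $W$ on an event $\{|z_0|\le C\}$ of probability at least $1/2$. The variables $W$ and $B$ remain independent, and the constant in (3) is at most doubled.

For $j\ge0$, let $\rho_j$ be the density of $\sum_{i>j}\sigma_iB_i$ given $W$. It is an average of translates of $\sigma_{j+1}^{-m}\chi(\cdot/\sigma_{j+1})$. Hence it is positive and bounded, and
$$\rho_j(z')\le\exp(C2^j|z-z'|)\,\rho_j(z).\tag{6}$$
By Markov's inequality, $\rho_0$ has mass at least $1/2$ in a ball of radius $C$ about the origin. Together with (6), this gives
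$$\rho_0(\lambda-z_0)\ge c\qquad(\lambda\in\Lambda).\tag{7}$$

*Step 3: conditioning on all endpoints at once.* Take further independent variables $Y_{j,n}$ with density $\chi$ and $U_{j,n}$ uniform on $[0,1]$, for $j,n\ge1$. For every $\lambda\in\mathbb R^m$, define recursively $B_j(\lambda):=Y_{j,n}$, where $n$ is the first index with $U_{j,n}\le\phi_{j,\lambda}(Y_{j,n})$ and
$$\phi_{j,\lambda}(y):=\rho_j\Big(\lambda-z_0-\sum_{i<j}\sigma_iB_i(\lambda)-\sigma_jy\Big)\Big/\|\rho_j\|_\infty .$$
Given $W$ and the earlier choices, $B_j(\lambda)$ has density proportional to $\chi\phi_{j,\lambda}$. Since $\rho_{j-1}(z)=\int\chi(y)\rho_j(z-\sigma_jy)\,dy$, the joint density of $B_1(\lambda),\dots,B_j(\lambda)$ given $W$ is
$$\chi(y_1)\cdots\chi(y_j)\,\rho_j\Big(\lambda-z_0-\sum_{i\le j}\sigma_iy_i\Big)\Big/\rho_0(\lambda-z_0).$$
Thus, given $W$, if $\lambda$ is drawn with density $\rho_0(\cdot-z_0)$ independently of the $Y_{j,n}$ and $U_{j,n}$, then $(\lambda,B(\lambda))$ has the law of $(\lambda^*,B)$.

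Put $\xi(\lambda):=x^*(W,B(\lambda))$ and $D_j(\lambda):=D_j(W,B(\lambda))$. These maps are jointly measurable in $\lambda$ and the random data. By (3), (4), (7) and Fubini's theorem, almost surely $\xi(\lambda)\in\hat\Sigma_1(\lambda)$ for almost every $\lambda\in\Lambda$, and
$$\int_\Lambda\mathbb ED_j(\lambda)\,d\lambda\le Ce_j,\qquad\mathbb E\int_\Lambda d(\xi(\lambda),\bar x)\,d\lambda\le C\sum_je_j.\tag{8}$$

Fix $\lambda,\lambda'$, and let $F_j$ be the event that $B_i(\lambda)\ne B_i(\lambda')$ for some $i\le j$. We claim that
$$\mathbb P\big(F_j\mid W,B(\lambda)\big)\le C2^j|\lambda-\lambda'|.\tag{9}$$
Suppose that the choices agree before level $i$, and write $\phi,\phi'$ for $\phi_{i,\lambda},\phi_{i,\lambda'}$. By (6), $|\ln(\phi'/\phi)|\le\eta_i:=C2^i|\lambda-\lambda'|$. Consider the first trial at level $i$ that is accepted for at least one of the two parameters. The probability that it is accepted for both, with value in $dy$, is
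$$\frac{\min(\phi,\phi')\chi\,dy}{\int\max(\phi,\phi')\chi}\ \ge\ \exp(-2\eta_i)\,\frac{\phi\chi\,dy}{\int\phi\chi}.$$
The last fraction is the transition law of $B_i(\lambda)$. Multiplying over $i\le j$, we get
$$\mathbb P\big(F_j^c\mid W,B_1(\lambda),\dots,B_j(\lambda)\big)\ge\exp\Big(-2\sum_{i\le j}\eta_i\Big).$$
The later terms of $B(\lambda)$ are functions of these conditioning variables and of new independent trials. Hence (9) follows.

By (5),
$$d(\xi(\lambda),\xi(\lambda'))\le\sum_j\big(D_j(\lambda)+D_j(\lambda')\big)\mathbf 1_{F_j}.$$
Since $D_j(\lambda)$ is a function of $(W,B(\lambda))$, we can apply (9) to its term. For $D_j(\lambda')$ we use (9) with the parameters interchanged. With (8), this yields, for every $h$,
$$\mathbb E\int_{\Lambda\cap(\Lambda-h)}d(\xi(\lambda),\xi(\lambda+h))\,d\lambda\le C\sum_j\min\{1,2^j|h|\}\,e_j.\tag{10}$$

*Step 4: choice of a realization.* Summing (10) by blocks gives
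$$\mathbb E\,\bar\omega_\xi(r_n)\le C\Big(r_n\sum_{s<n}\frac{2^{3s/2}}{\beta_s}+\sum_{s\ge n}\frac{r_s2^{s/2}}{\beta_s}\Big).$$
Note that $r_{n+i}\le2^{1-2^i}r_n$. In case (i), the right-hand side is therefore at most $Cr_n2^{3n/2}(n+1)^2$, and also $\sum_je_j\le C$. Hence the random variable
$$\int_\Lambda d(\xi(\lambda),\bar x)\,d\lambda+\sum_{n\ge0}\frac{\bar\omega_\xi(r_n)}{r_n2^{3n/2}(n+1)^4}$$
has expectation at most $C$. Choose a realization for which it is at most $2C$ and $\xi$ is a selection almost everywhere. Proposition 4 with $r=r_{n(\delta)}$ gives (1).

In case (ii), for $n=n(\delta)$ the same right-hand side is at most $Cr_n2^{3n/2}$, and we conclude in the same way.

In both cases, redefine $\xi$ on the exceptional null set by arbitrary points of $\hat\Sigma_1(\lambda)$. □

*Remark 1* The exponent can be read from (10). Apart from the factors $\beta_s$, two parameters at distance $\delta$ are separated at scale $2^{-j}$ with probability about $2^j\delta$, and a separation costs about $2^{-j}\sqrt j$. The square root comes from the cancellation in (2). There are $\log(1/\delta)$ relevant scales.

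Proposition 3(ii) and Theorem 1 give a selection theorem for general set-valued maps.

**Corollary 1** *Every closed-valued $L$-trackable map $S:\Lambda\to2^X$ has a measurable selection satisfying* (1) *with $\varepsilon=1$.*

The mean estimate also has a pointwise consequence.

**Corollary 2** *Let $\xi$ satisfy* (1) *and let $0<\sigma<1$. Then*
$$\int_\Lambda\int_\Lambda\frac{d(\xi(\lambda),\xi(\mu))}{|\lambda-\mu|^{m+\sigma}}\,d\mu\,d\lambda<\infty,$$
*and the restriction of $\xi$ to the complement of a set of arbitrarily small measure is Hölder continuous with exponent $\sigma$.*

*Proof* The integral is finite by (1) and the subadditivity of $\omega_\xi$. Denote the inner integral by $\Phi(\lambda)$. Averaging the triangle inequality as in Proposition 4, with $r=|\lambda-\lambda'|$, gives
$$d(\xi(\lambda),\xi(\lambda'))\le C(\Phi(\lambda)+\Phi(\lambda'))|\lambda-\lambda'|^\sigma.$$
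It remains to restrict $\xi$ to $\{\Phi\le t\}$ with $t$ large. □

## 4 Lower Estimates for Selections of Solution Maps

In this section $m\ge2$, and only the first two coordinates of $\lambda$ enter the data. We construct families whose Ekeland points are mixtures of lattice walks ending near a point prescribed by $\lambda$. The metric will make a step expensive when the preceding part of the walk bends at many scales.

Fix an integer $k\ge1$ and put $N:=2^k$. Let $V$ be the finite set of nearest-neighbour walks $\gamma=(\gamma(0),\dots,\gamma(t))$ in $\mathbb Z^2$ with $\gamma(0)=0$ and length $|\gamma|=t\le521N$. Let $V^*$ consist of the walks of positive length. We write $\pi(\gamma)$ for the endpoint of $\gamma$, and $a\preceq\gamma$ if $a$ is an initial segment of $\gamma$. We set $\gamma(t):=0$ for $t<0$.

Put $\Psi(z,n):=|z|^{3/2}n^{-1/2}$. For $t=|\gamma|$ and integers $p,q\ge1$, define
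$$\begin{aligned}\Delta(\gamma;p,q):={}&\Psi(\gamma(t)-\gamma(t-p),p)+\Psi(\gamma(t-p)-\gamma(t-p-q),q)\\&-\Psi(\gamma(t)-\gamma(t-p-q),p+q).\end{aligned}$$
This is nonnegative by convexity of $|\cdot|^{3/2}$. For $0\le i<k$, let $I_i:=\{2^i,\dots,2^{i+1}-1\}$ and
$$b_i(\gamma):=8^{-i}\sum_{p,q\in I_i}\Delta(\gamma;p,q),\qquad s_i(\gamma):=1+\sum_{i\le l<k}b_l(\gamma),$$
$$w(\gamma):=s_0(\gamma),\qquad \bar w(\gamma):=\sum_{a\in V^*,\,a\preceq\gamma}w(a).$$

**Proposition 5** *For every $\gamma\in V$, the following assertions hold.*

(i) $\bar w(\gamma)\le129|\gamma|$.

(ii) $\sum_i b_i(\gamma)/s_i(\gamma)^2\le1$.

(iii) *If $a\preceq\gamma$ and $|\gamma|-|a|\in I_i$, then $s_i(\gamma)\le37w(a)$.*

(iv) *Let $p,q\in I_i$, $t=|\gamma|$, $v:=(\gamma(t)-\gamma(t-p))/p$ and $v':=(\gamma(t-p)-\gamma(t-p-q))/q$. If $\tau>0$ and $\Delta(\gamma;p,q)\le2^i\tau^2$, then*
$$|v-v'|\le3\tau\max\{|v|,|v'|\}^{1/4}\le3\tau .$$

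*Proof* (i) Extend $\gamma$ as a constant after time $|\gamma|$, and put
$$Q(n):=\sum_{t\in\mathbb Z}\Psi(\gamma(t)-\gamma(t-n),n).$$
Since $\Psi(z,n)\le|z|$ for $|z|\le n$, we have $0\le Q(n)\le n|\gamma|$. Summing the nonnegative expression defining $\Delta$ over all $t\in\mathbb Z$ gives
$$\sum_{a\preceq\gamma}\Delta(a;p,q)\le Q(p)+Q(q)-Q(p+q).$$
For $p,q\in I_i$ we have $8^{-i}\le64(p+q)^{-3}$. Therefore
$$\bar w(\gamma)-|\gamma|\le64\sum_{p+q\le2N}\frac{Q(p)+Q(q)-Q(p+q)}{(p+q)^3}.$$
For $n\le2N$, the coefficient of $Q(n)$ in this sum is at most
$$2\sum_{q\ge1}(n+q)^{-3}-(n-1)n^{-3}\le n^{-3}.$$
Hence the sum is at most $|\gamma|\sum_nn^{-2}\le2|\gamma|$.

(ii) With $s_k:=1$, we have $b_i/s_i^2\le1/s_{i+1}-1/s_i$, and the sum telescopes.

(iii) Removing the last step changes each of the three displacements in $\Delta$ by at most 2. The function $\Psi(\cdot,n)$ is $3/2$-Lipschitz on the ball of radius $n$. So $\Delta$ changes by at most 9, and $b_l$ by at most $9\cdot2^{-l}$. Fewer than $2^{i+1}$ steps are removed, whence $s_i(\gamma)\le s_i(a)+36\le37w(a)$.

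(iv) Let $R:=\max\{|v|,|v'|\}\le1$, and assume $R>0$. The function $u^{3/2}-\frac38R^{-1/2}u^2$ is convex and nondecreasing on $[0,R]$. Thus $|\cdot|^{3/2}-\frac38R^{-1/2}|\cdot|^2$ is convex on the ball of radius $R$, and
$$\Delta(\gamma;p,q)\ge\frac38R^{-1/2}\frac{pq}{p+q}|v-v'|^2\ge\frac3{16}2^iR^{-1/2}|v-v'|^2.\qquad\square$$

Let $X_k$ be the set of probability vectors $x=(x_\gamma)_{\gamma\in V}$. Put $x[a]:=\sum_{\gamma\succeq a}x_\gamma$ and
$$d(x,y):=\frac1N\sum_{a\in V^*}w(a)\,|x[a]-y[a]|.$$
The injective affine map $x\mapsto(w(a)x[a]/N)_{a\in V^*}$ identifies $X_k$ isometrically with a polytope in $\ell^1$. By Proposition 5(i), it lies in the ball of radius $129\cdot521$. Define
$$G(\gamma,z):=259|\gamma|-\bar w(\gamma)+260|\pi(\gamma)-z|_1,$$
$$g_k(x,\lambda):=\frac1N\sum_\gamma x_\gamma\,G\big(\gamma,(N\lambda_1,N\lambda_2)\big).$$
The functions $g_k$ are $520$-families, affine in $x$ and bounded uniformly in $k$. They are also $520$-Lipschitz in $x$, since adding the last step of a walk $a$ changes $G$ by at most $520w(a)$.

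**Proposition 6** *For the family $g_k$, let $x\in\Sigma_1(\lambda)$ and $z=(N\lambda_1,N\lambda_2)$. If $x_\gamma>0$, then $|\pi(\gamma)-z|_\infty<1$.*

*Proof* Suppose not. If $|\gamma|<521N$, append a step that reduces $|\pi(\gamma)-z|_1$ by 1, and call the new walk $\gamma'$. Transferring the mass $x_\gamma$ to $\gamma'$ moves $x$ by $x_\gamma w(\gamma')/N$ and lowers $g_k$ by $x_\gamma(w(\gamma')+1)/N$.

If $|\gamma|=521N$, then $G(\gamma,z)\ge\bar w(\gamma)+521N$ by Proposition 5(i), while $G\le520N$ at the walk of length zero. Transferring the mass there moves $x$ by $x_\gamma\bar w(\gamma)/N$ and lowers $g_k$ by more.

Both cases contradict $x\in\Sigma_1(\lambda)$. □

For a measurable selection $\xi$ of $\Sigma_1$ for $g_k$, put
$$t_i:=\int_\Lambda\sum_\gamma\xi(\lambda)_\gamma\frac{b_i(\gamma)}{s_i(\gamma)^2}\,d\lambda .$$
By Proposition 5(ii), $\sum_it_i\le1$. The next estimate says that a regular selection must use walks that bend.

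**Proposition 7** *There is an absolute constant $C_0\ge1$ with the following property. If $M\ge1$ is an integer, $3M\le k$ and $2^{-M}\le\theta\le1$, then every such $\xi$ satisfies*
$$M\le C_0\Big(1+\theta\,8^M\omega_\xi(8^{-M})+\theta^{-2}\sum_{k-2M\le i<k-M}t_i\Big).\tag{11}$$

*Proof* All constants in this proof are absolute, and $i$ ranges over $k-2M\le i<k-M$. Put $n:=8^M$ and $h:=N/n$. Then
$$1\le h\le\theta2^i\le2^i.\tag{12}$$
Fix $z^0\in[0,h)^2$ and the coordinates $\lambda_3,\dots,\lambda_m$. Consider the grid $\Gamma:=z^0+h\{0,\dots,n-1\}^2$. For $z\in\Gamma$ write
$$x^z:=\xi(z/N,\lambda_3,\dots,\lambda_m),\qquad u_a(z):=x^z[a].$$
For $u:\Gamma\to\mathbb R$, let $\operatorname{Var}u$ be the sum of $|u(z)-u(z')|$ over all unordered pairs of adjacent grid points.

For each $z$ and $i$, draw $\gamma$ with law $x^z$ and draw $p,q$ uniformly from $I_i$, all independently. Call the triple $(\gamma,p,q)$ *short* if $|\gamma|<2^{i+1}$. Otherwise let $a\in V^*$ be obtained from $\gamma$ by removing its last $p$ steps. Call the triple *flat* if
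$$\Delta(\gamma;p,q)\le2^i\theta^2w(a)^2,$$
and *bent* if not. The probabilities of the three types, summed over $z$ and $i$, add up to $Mn^2$. We estimate the three contributions.

*Step 1: short and bent triples.* By Proposition 6, a short triple can occur only if $|z|_\infty<2^{i+1}$. So short triples contribute at most $C\sum_i(2^i/h)^2\le Cn^2$.

The mean of $\Delta(\gamma;p,q)$ over $p,q\in I_i$ is $2^ib_i(\gamma)$. By Proposition 5(iii) and Markov's inequality, bent triples contribute at most
$$37^2\theta^{-2}\sum_{z,i,\gamma}x^z_\gamma\,b_i(\gamma)/s_i(\gamma)^2.\tag{13}$$

*Step 2: the regions reached by flat triples.* Let $R(a,i,q)$ be the set of $z\in\Gamma$ such that $|\pi(\gamma)-z|_\infty<1$ for some flat triple $(\gamma,p,q)$ at scale $i$ with associated initial segment $a$. By Proposition 6, the probability of a flat triple at $(z,i)$ is at most
$$4^{-i}\sum_{a\in V^*}\sum_{q\in I_i}u_a(z)\mathbf 1_{R(a,i,q)}(z).$$
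For each $a$ and $i$, choose $q$ maximizing the sum of $u_a$ over $R(a,i,q)$, and call the corresponding set $R_i(a)$. Flat triples then contribute at most
$$\sum_{a\in V^*}\sum_i2^{-i}\sum_{z\in R_i(a)}u_a(z).\tag{14}$$

Fix $a$, and put $R_i:=R_i(a)$ and $\tau:=\theta w(a)\ge\theta$. We claim that every $U\subset\Gamma$ with $\#U\le n^2/2$ satisfies
$$\sum_i2^{-i}\,\#(U\cap R_i)\le C\frac\tau h\operatorname{Var}\mathbf 1_U.\tag{15}$$

Let $P$ be the total number of rows and columns meeting $U$. Then $\#U\le P^2$ and $P\le4\operatorname{Var}\mathbf 1_U$. The latter inequality is clear if $U$ contains no full row or column. If it contains a full column, every row meets $U$ and at least $n/2$ rows are not contained in $U$, so $\operatorname{Var}\mathbf 1_U\ge n/2\ge P/4$. The case of a full row is symmetric.

The vector $v'$ of Proposition 5(iv) is determined by $a$ and the chosen $q$. Denote it by $v_i'$. Each $z\in R_i$ has the form
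$$z=\pi(a)+pv+\zeta,\qquad p\in I_i,\quad|\zeta|_\infty<1,\tag{16}$$
where $|v-v_i'|\le3\tau\max\{|v|,|v_i'|\}^{1/4}\le3\tau$.

First consider the indices with $|v_i'|\le30\tau$. By (12) and (16), $R_i$ lies in a ball of radius $C2^i\tau$, and $\#R_i\le C(2^i\tau/h)^2$. These indices contribute to (15) at most
$$C\sum_i2^{-i}\min\{P^2,(2^i\tau/h)^2\}\le CP\tau/h,$$
as one sees by splitting the sum at $2^i=Ph/\tau$.

Next consider the indices with $|v_i'|>30\tau$ for which the first coordinate of $v_i'$ is at least as large in absolute value as the second. Let $r=r(i)\ge0$ be the integer with $2^{-r-1}<|v_i'|\le2^{-r}$. In (16) we now have
$$|v-v_i'|\le|v_i'|/10,\qquad|v-v_i'|\le4\tau2^{-r/4}.$$
Thus $R_i$ lies within distance $8\tau2^i2^{-r/4}+2$ of the line $\pi(a)+\mathbb Rv_i'$, whose slope is at most 1 in absolute value. Each column therefore contains at most $C(\tau2^i2^{-r/4}/h+1)$ points of $R_i$.

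Moreover, the first coordinate of $v$ has absolute value between $0.6|v_i'|$ and $1.1|v_i'|$, and $2^i|v_i'|>30$ by (12). Hence
$$2^{i-r-2}\le|z_1-\pi(a)_1|\le2^{i-r+2}\qquad(z\in R_i).$$
For each value of $r$, a given column thus meets $R_i$ for at most five of these indices. Summing over the columns that meet $U$, we bound their contribution to (15) by
$$CP\Big(\frac\tau h\sum_{r\ge0}2^{-r/4}+\sum_i2^{-i}\Big)\le CP\frac\tau h,$$
where (12) was used again. The remaining indices are treated with rows in place of columns. This proves (15).

*Step 3: summation.* Put $m_a:=2n^{-2}\sum_zu_a(z)$. For $t\ge m_a$, the set $\{u_a>t\}$ has at most $n^2/2$ points. Apply (15) to these sets and use the identity $\int_0^\infty\operatorname{Var}\mathbf 1_{\{u_a>t\}}\,dt=\operatorname{Var}u_a$. We get
$$\sum_i2^{-i}\sum_{z\in R_i(a)}u_a(z)\le m_a\sum_i2^{-i}\#R_i(a)+C\frac{\theta w(a)}h\operatorname{Var}u_a.$$
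By (12) and (16), $\#R_i(a)\le C(2^i/h)^2$. So the first term is at most $Cm_aN/h^2$. Since $\sum_au_a(z)=\sum_\gamma x^z_\gamma|\gamma|\le521N$, we have $\sum_am_a\le CN$. By the definition of $d$, the quantity (14) is therefore at most
$$Cn^2+C\theta n\sum_{z,z'\text{ adjacent}}d(x^z,x^{z'}).$$

Finally, average over $z^0$ and $\lambda_3,\dots,\lambda_m$. The mean of the last sum is at most $2n^2\omega_\xi(1/n)$, and the mean of (13) is $37^2\theta^{-2}n^2\sum_it_i$. Adding the three contributions and dividing by $n^2$ gives (11). □

**Theorem 2** *Let $m\ge2$.*

(i) *There are a compact convex set $X\subset\ell^1$ and a real-valued $520$-family $g$, affine and Lipschitz in $x$, such that every measurable selection $\xi$ of $\Sigma_1$ satisfies*
$$\limsup_{\delta\to0}\frac{\omega_\xi(\delta)}{\delta\log^{3/2}(1/\delta)}=\infty .$$

(ii) *For every sufficiently small $\delta$, there is $k$ such that every measurable selection $\xi$ of $\Sigma_1$ for the $520$-family $g_k$ satisfies $\omega_\xi(\delta)\ge c\,\delta\log^{3/2}(1/\delta)$.*

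*Proof* (ii) Let $M$ be the least integer with $8^{-M}\le\delta$. Put $k:=3M$ and $\theta:=2\sqrt{C_0/M}$. For small $\delta$, we have $2^{-M}\le\theta\le1$ and $C_0\le M/4$. Since $\sum_it_i\le1$, inequality (11) gives
$$M/2\le C_0\theta\,8^M\omega_\xi(8^{-M}).$$
Hence $\omega_\xi(\delta)\ge c\,8^{-M}M^{3/2}$, as required.

(i) Fix $A\ge1$. Suppose that a measurable selection for $g_k$ satisfies
$$\omega_\xi(\delta)\le A\,\delta\log^{3/2}(4/\delta)\qquad\text{for all }\delta\in(0,1].\tag{17}$$
Then $8^M\omega_\xi(8^{-M})\le12AM^{3/2}$. Take $\theta:=(48C_0A\sqrt M)^{-1}$. There is $M_0(A)$ such that $\theta\ge2^{-M}$ and $C_0\le M/4$ for all $M\ge M_0(A)$. For $M_0(A)\le M\le k/3$, inequality (11) gives
$$\sum_{k-2M\le i<k-M}t_i\ge cA^{-2}.$$
When $M$ runs through the powers of 2, these ranges of $i$ are disjoint, and their number tends to infinity with $k$. Since $\sum_it_i\le1$, no selection satisfies (17) once $k$ is large enough.

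For each $n\ge1$ choose such a value $k_n$ for $A=4^n$. Put
$$X:=\prod_{n\ge1}X_{k_n},\qquad d(x,y):=\sum_n2^{-n}d(x^n,y^n),\qquad g(x,\lambda):=\sum_n2^{-n}g_{k_n}(x^n,\lambda).$$
The polytopes are uniformly bounded, so $X$ is affinely isometric to a compact convex subset of $\ell^1$. The function $g$ has the stated properties.

Let $\xi=(\xi^n)$ be a measurable selection of $\Sigma_1$. Varying one coordinate at a time shows that $\xi^n$ is a selection of $\Sigma_1$ for $g_{k_n}$. Also $\omega_{\xi^n}\le2^n\omega_\xi$. If the upper limit were finite, then $\xi$ would satisfy (17) for some $A$, because $X$ is bounded. For $2^n\ge A$, the map $\xi^n$ would satisfy (17) with the constant $4^n$, a contradiction. □

*Remark 2* Rescaling $g$ and $d$ gives these examples for arbitrary $L,\varepsilon>0$, with the factor $L/\varepsilon$ in (ii). Hence, for $m\ge2$, Theorem 1(ii) is optimal up to a constant. By Theorem 2(i), the iterated logarithm in (1) cannot be removed. We do not claim that its power 4 is optimal.

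## 5 Particular Cases

### 5.1 Quasivariational Inclusions

Let $Z$ be a vector space, $K_1,K_2:X\times\Lambda\to2^X$ and $F:X\times X\times\Lambda\to2^Z$. The model studied in [1] is
$$(\mathrm{QVIP}_\lambda):\ \text{find }x\in K_1(x,\lambda)\text{ such that }0\in F(x,y,\lambda)\text{ for all }y\in K_2(x,\lambda).$$
Descent conditions of the type of Caristi [16] and Oettli and Théra [17] are a standard source of existence results. When the potential is Lipschitz in the parameter, they also give stability, with no semicontinuity assumption on $K_1$, $K_2$ or $F$.

**Corollary 3** *Assume that there is an $L$-family $g$ such that, whenever $g(x,\lambda)<\infty$,*

(i) *some $x'\in K_1(x,\lambda)$ satisfies $g(x',\lambda)+d(x,x')\le g(x,\lambda)$;*

(ii) *if $x\in K_1(x,\lambda)$ and $0\notin F(x,y,\lambda)$ for some $y\in K_2(x,\lambda)$, then some $x'\ne x$ satisfies $g(x',\lambda)+d(x,x')\le g(x,\lambda)$.*

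*Then the solution map of $(\mathrm{QVIP}_\lambda)$ has a measurable selection satisfying* (1) *with $\varepsilon=1$.*

*Proof* Let $x\in\hat\Sigma_1(\lambda)$. The point given by (i) must be $x$, so $x\in K_1(x,\lambda)$. By (ii), $x$ is a solution. Apply Theorem 1. □

With $K_2\equiv\emptyset$, this is a parametric form of Caristi's fixed point theorem.

### 5.2 A Scalar Equilibrium Problem

For $f:X\times X\times\Lambda\to\mathbb R$, Subsection 5.3 of [1] considers the problems
$$(\mathrm{EP}_\lambda):\ \text{find }x\text{ such that }f(x,y,\lambda)+d(x,y)\ge0\text{ for all }y\in X,$$
$$(\mathrm{EVP}_\lambda):\ \text{find }x\text{ such that }f(x,y,\lambda)+d(x,y)>0\text{ for all }y\ne x.$$

**Corollary 4** *Assume that*

(i) *$f(x,z,\lambda)\le f(x,y,\lambda)+f(y,z,\lambda)$ and $f(x,x,\lambda)=0$ for all $x,y,z,\lambda$;*

(ii) *for some $x_0\in X$, the function $f(x_0,\cdot,\cdot)$ is an $L$-family.*

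*Then there is a measurable $\xi$, satisfying* (1) *with $\varepsilon=1$, such that $\xi(\lambda)$ solves both $(\mathrm{EVP}_\lambda)$ and $(\mathrm{EP}_\lambda)$ for every $\lambda$.*

*For $m\ge2$, there are such data, with $X$ compact and $f$ Lipschitz, for which neither problem has a measurable selection of solutions with $\omega_\xi(\delta)=O(\delta\log^{3/2}(1/\delta))$.*

*Proof* Put $g:=f(x_0,\cdot,\cdot)$. By (i), $f(x,y,\lambda)\ge g(y,\lambda)-g(x,\lambda)$. So every point of $\hat\Sigma_1(\lambda)$ solves both problems, and Theorem 1 applies. For the last assertion, take $f(x,y,\lambda):=g(y,\lambda)-g(x,\lambda)$ with $g$ from Theorem 2(i). □

*Remark 3* Theorem 7 of [1] allows any metric space of parameters and concludes lower semicontinuity of the whole solution map. It requires $X$ to be compact and the solutions of $(\mathrm{EVP}_{\bar\lambda})$ to be dense among those of $(\mathrm{EP}_{\bar\lambda})$. Corollary 4 needs neither condition. It assumes Lipschitz dependence on finitely many parameters and gives one selection on all of $\Lambda$, with a bound independent of $X$.
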